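# Local Stein Kernels for Log-Concave Graphical Models: A Hyperfiniteness Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical Stein variational gradient descent (SVGD) gives each node a local kernel, so its population fixed points are only known to match local conditionals of the target. We study when this forces the marginals of a log-concave model to be accurate. We first bound the total transport error of a fixed point by the size of a graph separator, with no dependence on the condition number or on correlation decay. We then prove a converse. On a class of bounded-degree graphs, a kernel radius independent of the graph size gives small average marginal error for all 1-strongly log-concave models of bounded range and node dimension if and only if the class is hyperfinite. On every other class, ill-conditioned Gaussian models retain a constant error at every radius. Finally, we consider smooth, uniformly convex models of pairwise differences on arbitrary bounded-degree graphs, with as few as one anchor. For these, continuous-time graphical SVGD with a modified local kernel recovers the local distributions of the differences, on average over nodes and time, with a number of particles independent of the dimension.

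## 1 Introduction

SVGD (Liu & Wang, 2016) approximates a distribution by deterministic interacting particles. Wang, Zeng & Liu (2018) and, concurrently, Zhuo et al. (2018) adapted it to graphical models by restricting the kernel of each node to its Markov blanket. Wang et al. showed that the resulting Stein discrepancy vanishes exactly when each node has the correct conditional distribution given its blanket. This does not determine the joint distribution. Their case for the method is that applications mostly need local marginals, but their theory does not say whether these marginals are correct.

The usual route from local information to marginals is correlation decay. Chen, Peng & Liu (2018) use Dobrushin's condition. Cui, Liu & Tong (2024) obtain dimension-free marginal bounds under diagonal dominance, or under a bounded condition number on graphs of polynomial growth. Their bounds involve the score of the whole approximating distribution, which a local kernel does not observe. Finite-particle theory for SVGD has also advanced quickly (Banerjee et al., 2025; Balasubramanian et al., 2026; Liu et al., 2026), but those bounds concern global kernels and depend on the dimension.

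Correlation decay is a poor fit for the two applications of Wang et al., sensor localization and crowdsourcing. Both combine *relative* measurements with a few anchors. Even in Gaussian versions of such problems, the condition number can diverge with the network size, and local marginals can depend on very distant data.

In this paper, we show that convexity can take the place of correlation decay, and we identify the graphs on which it always does.

*i)* For log-concave models, the total error of a population fixed point is bounded by the size of any separator that cuts the graph into pieces covered by the kernels (Theorem 1).

*ii)* For strongly log-concave models of bounded degree, range and node dimension, small separators are also necessary if the radius may not depend on the condition number. The dividing line is hyperfiniteness (Theorem 2).

*iii)* Smooth, uniformly convex difference models escape this obstruction on every bounded-degree graph. With a modified kernel and in continuous time, a dimension-free number of particles makes the average error of the local differences small (Theorem 3).

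Jung & Shah (2007) used decompositions into small pieces to approximate log-partition functions and MAP values of discrete models, by deleting the cut interactions. Deleting interactions can change the marginals of our models completely, so we keep them and use the Stein identities on the cut.

## 2 Background

Let $G$ be a graph on $[d]$, with distance $\operatorname{dist}$ and balls $B_r(i)$. Node $i$ carries a variable $x_i\in\mathbb R^m$. We write $q_i$ for the marginal of $q$ at $i$, and $W_1,W_2$ for the Euclidean Wasserstein distances.

**Log-Concave Graphical Models.** We consider densities
$$p(x)\propto e^{-V(x)},\qquad V(x)=\sum_{c\in\mathcal C}\psi_c(x_c),$$
where $V$ is convex and each $\psi_c$ is $C^1$ with polynomially bounded gradient. The growth bound is used only for integrability. The model has *range* $\rho$ if every scope $c\subseteq[d]$ has diameter at most $\rho$ in $G$. The *Markov graph* joins nodes that share a scope, and $\mathcal N_i$ is the set of neighbors of $i$ in it. The model is $\alpha$-strongly log-concave if $V-\alpha|x|^2/2$ is convex.

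**Graphical SVGD.** For scalar nodes, put $s_i=-\partial_iV$ and $\mathcal A_ig=s_ig+\partial_ig$. Given a kernel $k_i$ with RKHS $\mathcal H_i$, graphical SVGD moves coordinate $i$ of each particle along
$$v_i(\cdot)=\mathbb E_{x\sim q}[\mathcal A_ik_i(x,\cdot)],\tag{1}$$
where $q$ is the current distribution of the particles. The local Stein discrepancy is
$$\mathbb S_i(q)=\|v_i\|_{\mathcal H_i}=\sup\{\mathbb E_q\mathcal A_ig:\|g\|_{\mathcal H_i}\le1\}.$$
Vector-valued nodes are treated coordinate by coordinate.

Suppose $k_i$ depends on $x_{B_r(i)}$, with $r\ge\rho$, and is strictly integrally positive definite in those variables. Under its regularity conditions, Theorem 3 of Wang et al. (2018), applied to the enlarged neighborhoods, says that all the $\mathbb S_i(q)$ vanish exactly when
$$q(x_i\mid x_{B_r(i)\setminus\{i\}})=p(x_i\mid x_{\mathcal N_i})\qquad\text{for all }i.\tag{2}$$
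We call $q$ **$r$-stationary** if it has a positive density, has finite moments of all orders, and satisfies (2). The original method takes $G$ to be the Markov graph and $r=1$.

**Hyperfinite Graphs.** A class $\mathcal G$ of bounded-degree graphs is *hyperfinite* (Elek, 2007) if for every $\varepsilon>0$ there is a $k$ such that each $G\in\mathcal G$ splits into components of at most $k$ nodes after deleting at most an $\varepsilon$ fraction of its nodes. Grids of fixed dimension and bounded-degree planar graphs are hyperfinite. Expanders are not.

## 3 Graphical SVGD for Log-Concave Models

Consider a path of $d$ sensors with an anchor at each end. Let $\eta_e$ be the increment across edge $e$, observed as $y_e$ with standard Gaussian noise. With both anchors at zero, the increments sum to zero, so
$$\mathbb E_p\eta_e=y_e-\frac1{d+1}\sum_fy_f.$$
The condition number is of order $d^2$. Adding one to the observations in the last third of the path shifts every increment in the first third by about $1/3$. Accurate message passing therefore needs order $d$ rounds. The results below show that the kernel radius and the number of particles can nevertheless stay bounded.

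### 3.1 Marginal Error and Separators

For $S\subseteq[d]$, call the components of the Markov graph with $S$ removed *blocks*. Let $\bar I$ consist of a block $I$ and its Markov neighbors. We say that $S$ is an **$r$-separator** if $\bar I\subseteq B_r(i)$ for every block $I$ and every $i\in I$.

**Theorem 1.** *Let $p$ be a log-concave graphical model, let $q$ be $r$-stationary, and let $S$ be an $r$-separator. There are random vectors $X,Y$ such that $Y\sim p$, the law of $X$ agrees with $q$ on every scope, and*
$$\mathbb E\Big[V(X)+V(Y)-2V\Big(\frac{X+Y}2\Big)\Big]\le2m|S|.\tag{3}$$
*In particular:*

*(a) If $p$ is $\alpha$-strongly log-concave, then $\sum_iW_2^2(q_i,p_i)\le8m|S|/\alpha$.*

*(b) If $\psi_c(x_c)=f_c(L_cx_c)$, with $L_c$ linear and $f_c$ being $\lambda_c$-strongly convex for some $\lambda_c\ge0$, then*
$$\sum_c\lambda_c\,W_2^2\big(\operatorname{Law}_q(L_cx_c),\operatorname{Law}_p(L_cx_c)\big)\le8m|S|.$$

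The algorithm does not need to know $S$. Part (a) permits arbitrarily stiff factors, and part (b) permits nearly flat directions.

For the original Markov blanket kernels, every vertex cover is a 1-separator. Thus in a Gaussian crowdsourcing model with known noise variances, the sum in (b) is at most eight times the number of workers, however many questions there are.

Larger radii give smaller separators. A graph excluding a fixed minor can be cut, by deleting $O(d/r)$ edges, into pieces of diameter less than $r$ in $G$ (Klein, Plotkin & Rao, 1993). For models of range one on such a graph, both bounds are $O(m/r)$ per node, with the factor $1/\alpha$ in (a).

### 3.2 Necessity of Small Separators

One might expect strong log-concavity alone to suffice on all bounded-degree graphs, since it makes the Langevin diffusion contract at a dimension-free rate. The next result shows that it does not.

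**Theorem 2.** *Let $\mathcal G$ be a class of finite graphs of degree at most $\Delta$.*

*(a) Suppose $\mathcal G$ is hyperfinite. For all $m,\rho$ and $\varepsilon>0$ there is an $r$ such that*
$$\frac1d\sum_iW_2^2(q_i,p_i)\le\varepsilon$$
*for every $G\in\mathcal G$, every 1-strongly log-concave model $p$ on $G$ with node dimension $m$ and range $\rho$, and every $r$-stationary $q$.*

*(b) Suppose $\mathcal G$ is not hyperfinite. There are $\rho$ and $\varepsilon_0>0$ with the following property. For every $r\ge\rho$, some $G\in\mathcal G$ carries a 1-strongly log-concave Gaussian model $p$, with node dimension 8 and range $\rho$, and an $r$-stationary Gaussian $q$ such that*
$$\frac1d\sum_iW_2^2(q_i,p_i)\ge\varepsilon_0.$$

The distribution in (b) satisfies (2) exactly, so no choice of kernels of radius $r$ can detect its error.

The target in (b) consists of two independent, nearly divergence-free flows on sparse graphs with no local cycles. Their main fluctuations run along long cycles and cannot be changed by local moves. We correlate the two flows and then correct the covariance until all local conditionals are restored. The condition number of this target is large and depends on $r$ and $G$.

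### 3.3 Finite Particles for Relative Measurements

We now take scalar nodes and an edge set $\mathcal E$. An ordinary edge $e=ij$ measures $\eta_e=x_i-x_j$. An *anchor edge* has one endpoint $i$ and measures $\eta_e=\pm x_i$. Write $\eta=Mx$. Assume that each node meets at most $\Delta$ edges, that each connected component has an anchor edge, and that
$$V(x)=\sum_{e\in\mathcal E}\psi_e(\eta_e),\qquad\psi_e\in C^4,\qquad1\le\psi_e''\le\kappa,\qquad|\psi_e'''|,|\psi_e''''|\le\kappa.\tag{4}$$
The minimizers of the $\psi_e$, which encode the data, are arbitrary.

Let $\mathcal E_r(i)$ be the set of edges with an endpoint in $B_r(i)$. Let $q_{[i]}$ be the law under $q$ of $\eta_{\mathcal E_0(i)}$, which describes the Markov blanket relative to node $i$. Define
$$\operatorname{Err}(q)=\frac1d\sum_iW_1(q_{[i]},p_{[i]}).$$

We start from an RBF kernel on nearby differences, with one extra feature:
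$$k_i(x,y)=\exp\big(-|(Mx-My)_{\mathcal E_r(i)}|^2\big)+s_i(x)s_i(y),\qquad\varphi_i(x)=k_i(x,\cdot).\tag{5}$$
Let $\hat{\mathbb E}$ denote the average over the current particles, and let $\sigma_i$ be their standard deviation at node $i$. Put
$$\zeta_i=\frac{x_i-\hat{\mathbb E}x_i}{\sigma_i},\qquad\tilde\varphi_i=\varphi_i-\hat{\mathbb E}\varphi_i-\zeta_i\hat{\mathbb E}[\zeta_i\varphi_i],\qquad\gamma_i=1+\hat{\mathbb E}s_i^2.$$
The algorithm uses the kernel
$$\hat k_i(x,y)=1+\zeta_i(x)\zeta_i(y)+\gamma_i^{-1}\langle\tilde\varphi_i(x),\tilde\varphi_i(y)\rangle_{\mathcal H_i}.\tag{6}$$
Each particle follows $\dot x_i^a=v_i(x^a)$, where $v_i$ is given by (1) with kernel $\hat k_i$. As with a median bandwidth, the particle-dependent parameters of the kernel are held fixed when $\mathcal A_i$ is applied. The update uses only nodes within distance $r+1$.

**Theorem 3.** *Assume (4), and let $\varepsilon\in(0,1)$. There are $r=O_{\Delta,\kappa}(\varepsilon^{-4})$ and $K$, depending only on $\varepsilon,\Delta,\kappa$, with the following property. Draw $n\ge K$ initial particles independently from a law $q_0$ such that*
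$$H_0:=\frac1d\Big(\mathrm{KL}(q_0\|p)+\mathbb E_{q_0}|x-\mathbb E_px|^2\Big)<\infty.$$
*Then the flow with kernel (6) exists for all time almost surely, and its empirical measure $\hat q_t$ satisfies*
$$\frac1T\int_0^T\mathbb E\operatorname{Err}(\hat q_t)\,dt\le\varepsilon\qquad\text{for all }T\ge KH_0.$$

The network size, the data and the conditioning affect only the running time, through $H_0$. The purpose of (6) is to give the particles the same second-moment identity as the Langevin diffusion. This identity controls the long-wavelength errors that the RBF kernel cannot see.

## 4 Conclusion

For log-concave models, matching local conditionals controls the marginals whenever the graph has small separators. For bounded-degree classes, hyperfiniteness is exactly the condition for a guarantee that is uniform over condition numbers. Convex difference models admit a dimension-free particle count on all bounded-degree graphs.

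All our bounds are averages over the graph. Theorems 1 and 2 concern population fixed points. Theorem 3 concerns differences rather than absolute positions, and its constant $K$ grows very rapidly as $\varepsilon\to0$. Nonconvex models, including localization from distances alone, are not covered.

## A Proof of Theorem 1

We use two classical facts. Marginals of log-concave densities are log-concave (Prékopa, 1973). If $U,U'$ have finite second moments and finite differential entropy $\mathsf h$, and are optimally coupled for quadratic cost, then $2\mathsf h((U+U')/2)\ge\mathsf h(U)+\mathsf h(U')$ (McCann, 1997).

**Step 1: the blocks.** Fix a block $I$. For $i\in I$, integrating (2) gives
$$q(x_i\mid x_{\bar I\setminus\{i\}})=p(x_i\mid x_{\mathcal N_i})=p(x_i\mid x_{\bar I\setminus\{i\}}).$$
So $q(x_{\bar I})/p(x_{\bar I})$ is almost everywhere independent of each $x_i$ with $i\in I$, and hence of $x_I$. Therefore $q$ and $p$ give $x_I$ the same conditional law given $x_{\bar I\setminus I}$.

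Define $\tilde q(x)=q(x_S)\,p(x_{S^c}\mid x_S)$. It agrees with $q$ on $S$ and on every $\bar I$. Each scope lies in one of these sets, so $\tilde q$ agrees with $q$ on every scope. In particular, it has finite moments.

**Step 2: the separator.** Let $W(x_S)=-\log\int e^{-V}dx_{S^c}$. This function is convex, and it has a minimizer $w$ because $e^{-W}$ is integrable. Since $e^{-V}$ decays exponentially, we may differentiate under the integral to get $\nabla W=\mathbb E_p[\nabla_SV\mid x_S]$.

By (2) and integration by parts in $x_j$, we have $\mathbb E_q[(x_j-w_j)\cdot\nabla_jV]=m$ for $j\in S$. The integrand is a sum of functions of single scopes, so the same identity holds under $\tilde q$. Convexity now gives
$$\mathbb E_qW-W(w)\le\mathbb E_q[(x_S-w)\cdot\nabla W]=\mathbb E_{\tilde q}[(x_S-w)\cdot\nabla_SV]=m|S|.\tag{A.1}$$
This also applies with $q=p$.

**Step 3: the coupling.** Draw $X_S\sim q$ and $Y_S\sim p$ independently. Given these, couple $X_{S^c}\sim p(\cdot\mid X_S)$ and $Y_{S^c}\sim p(\cdot\mid Y_S)$ optimally. Then $X\sim\tilde q$ and $Y\sim p$. Put $Z=(X+Y)/2$. Conditionally on $X_S,Y_S$, the Gibbs variational principle gives
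$$\mathbb EV(X)=W(X_S)+\mathsf h(X_{S^c}),\quad\mathbb EV(Y)=W(Y_S)+\mathsf h(Y_{S^c}),\quad\mathbb EV(Z)\ge W(Z_S)+\mathsf h(Z_{S^c}).$$
By McCann's inequality, the conditional expectation of $V(X)+V(Y)-2V(Z)$ is at most $W(X_S)+W(Y_S)-2W(w)$. Applying (A.1) to $q$ and to $p$ proves (3).

The integrand of (3) is at least $\frac\alpha4|X-Y|^2$ in case (a), and at least $\frac14\sum_c\lambda_c|L_c(X_c-Y_c)|^2$ in case (b). ∎

## B Proof of Theorem 2

Write $b_t=1+\Delta+\dots+\Delta^t$, an upper bound on the size of a ball of radius $t$.

### B.1 Part (a)

Choose $k$ so that every $G\in\mathcal G$ has a set $S_0$ of at most $\varepsilon d/(8mb_\rho)$ nodes whose removal leaves components of size at most $k$. Let $S$ be the $\rho$-neighborhood of $S_0$. Two nodes outside $S$ that share a scope are joined by a path of length at most $\rho$, and this path avoids $S_0$. Every block therefore lies in one component of $G-S_0$. So $S$ is a $(k+\rho)$-separator, and Theorem 1(a) applies.

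### B.2 Part (b)

Fix $h\in(0,1)$ such that, for every $k$, some graph in $\mathcal G$ cannot be split into components of size at most $k$ by deleting at most $2hd$ nodes. Choose $\ell$ with $(1-h^2/4\Delta^2)^\ell\le10^{-3}$, and put $\rho=2\ell$. Given $r\ge\rho$, set
$$b=4b_{r+2\ell},\qquad r'=r+2\ell+80\ell(2b+1).$$
Let $R$ be an integer that is sufficiently large in terms of these constants. Take the graph $G$ corresponding to $k=b_{R+\ell}$.

**Step 1: an expanding subgraph.** Start with all nodes. Whenever a nonempty set $U$ of at most $k$ remaining nodes has fewer than $h|U|$ neighbors among the other remaining nodes, remove $U$ and those neighbors. Let $\Omega$ be the final set and $N=|\Omega|$. At most $hd$ nodes were removed as neighbors. Deleting them and $\Omega$ from $G$ leaves components of size at most $k$, so $N>hd$.

Let $L$ be the Laplacian of the subgraph induced on $\Omega$. If $f$ is supported on at most $k$ nodes, expansion of its level sets and Cauchy–Schwarz give
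$$h|f|^2\le\sum_{uv}|f_u^2-f_v^2|\le(2\Delta f^\top Lf)^{1/2}|f|.$$
The matrix $P=I-L/2\Delta$ is symmetric, stochastic and positive semidefinite. By the last display, its principal submatrices of size at most $k$ have norm at most $1-h^2/4\Delta^2$. Put $Q=P^\ell$. A walk of length $\ell$ from $B_R(v)$ stays in $B_{R+\ell}(v)$, so
$$\|Q_{UU}\|\le10^{-3}\qquad\text{for }U=B_R(v)\cap\Omega.\tag{B.1}$$

**Step 2: two sparse graphs.** This step is in the spirit of constructions of high-girth graphs inside expanders (Kun, 2013). From each $v\in\Omega$ draw four red and four blue oriented edges, with heads chosen independently from $Q_{v\cdot}$. An edge is *located* at its tail, and distances between edges are $G$-distances between tails. Edges sharing a vertex are at distance at most $2\ell$. Paths and cycles ignore orientation, and cycles include loops and parallel pairs.

There are two kinds of bad configuration at $v$:

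- A *local cycle* is a monochromatic cycle through $v$ contained in $B_R(v)$.
- A *ladder* is a red path and a blue path, both contained in $B_R(v)$, whose starting points are within distance $r'$ and whose endpoints are within distance $r'$. One of the paths starts at $v$ and has length at least $R/2\ell$. The other may have length zero.

The expected number of sequences of distinct red edges following given vertices $v_0,\dots,v_j$ is at most $\prod_t8Q_{v_{t-1}v_t}$, and likewise for blue. By (B.1), the expected number of local cycles at $v$ is at most $2\sum_{j\ge1}0.008^j<0.02$. The expected number of ladders at $v$ is at most
$$2b_{r'}^2\sum_{j\ge R/2\ell}\ \sum_{j'\ge0}0.008^{j+j'}<0.01.$$
Here one factor $b_{r'}$ counts the second starting point. The other bounds the norm of the matrix $\mathbf 1\{\operatorname{dist}(w,w')\le r'\}$ that pairs the endpoints.

Fix an outcome with at most $0.03N$ bad configurations, and delete one edge from each. None remains. Let $\beta$ denote the dimension of the space of *flows*, meaning divergence-free functions on the edges. Each color now has $\beta\ge4N-0.03N-N=2.97N$.

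**Step 3: pruning.** Let $\nu(E)$ count the components of an edge set $E$ that contain a cycle. Among subsets of the remaining red edges, choose $E$ to maximize
$$\Psi(E)=\beta(E)-|E|/40+(b+1)\nu(E).$$
Choose a blue set $E'$ in the same way. Every cycle has more than $R/\ell$ vertices, so $\nu\le\ell N/R$. Comparing with the unpruned set gives
$$\beta(E),\ \beta(E')\ge2.87N-(b+1)\ell N/R\ge2.5N.\tag{B.2}$$

*Gluing property.* For a node $v$, let $F$ be the set of edges of $E$ within distance $r+2\ell$ of $v$. There is a set $\bar F\supseteq F$ of edges of $E$ within distance $r'$ of $v$ such that the following holds. If a function on $\bar F$ agrees with some flow on each connected component of $\bar F$, then it extends to a flow on $E$. The same is true of $E'$.

To prove this, note that $|F|\le b$, and take a component $H$ of $E$ that meets $F$. Removing $F\cap H$ lowers $\beta$ by at most $b$. So $H\setminus F$ has at most one component containing a cycle, since otherwise $\Psi$ would increase. Call that component the *core* of $H$, if it exists.

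Suppose the acyclic components of $H\setminus F$ contain $t$ edges in total. Removing these together with $F\cap H$ changes $\Psi$ by at least $t/40-b-(b+1)$. Hence $t\le40(2b+1)$. Form $\bar F$ by adding these edges to $F$, for every $H$. They all lie within distance $r'$ of $v$.

Extend the given function by zero. A vertex of $H$ outside the core has all its edges in one component of $\bar F$, so its divergence is zero. The total divergence on $H$ is also zero. The remaining divergence can therefore be cancelled using the edges of the core, which is connected and has no edge in $\bar F$. This proves the gluing property.

**Step 4: patches.** Consider the pairs $(e,f)\in E\times E'$ at distance at most $r'$. Call two pairs adjacent if they agree in one entry and their other entries share a vertex. Call the resulting connected components *patches*.

We claim that the projections $T\subseteq E$ and $T'\subseteq E'$ of a patch are acyclic. Suppose $T$ contains a cycle, and let $v$ be the tail of an edge $e_0$ on it. The cycle leaves $B_R(v)$. We can therefore walk within the patch from a pair $(e_0,f_0)$ until we first reach a pair $(e_1,f_1)$ with $\operatorname{dist}(e_1,v)\ge R/2$. All vertices visited lie within distance $R/2+3\ell+r'\le R$ of $v$. The visited red edges connect the tails of $e_0,e_1$, and the visited blue edges connect the tails of $f_0,f_1$. This produces a ladder, a contradiction. The argument for $T'$ is the same.

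**Step 5: the model and the fixed point.** Let $\partial,\partial'$ be the divergence operators of $E,E'$, and let $\Pi,\Pi'$ be the orthogonal projections onto their flows. For large $\Lambda$, set
$$A=I+\Lambda\partial^\top\partial,\qquad A'=I+\Lambda\partial'^\top\partial'.$$
Let $p$ be the centered Gaussian with precision $\mathbf A=A\oplus A'$. Each node holds the coordinates of the edges located there. We pad each node to dimension 8 with independent standard Gaussians, under both $p$ and $q$. This model is 1-strongly log-concave and has range $2\ell$.

Let $q$ be the centered Gaussian with covariance
$$\Sigma=\begin{pmatrix}A^{-1}&D\\D^\top&A'^{-1}\end{pmatrix}.$$
We will choose $D$ so that
$$\|A^{1/2}DA'^{1/2}\|<1,\qquad(AD)_{ef}=(DA')_{ef}=0\quad\text{when }\operatorname{dist}(e,f)\le r.\tag{B.3}$$

The first condition gives $0\prec\Sigma\preceq2\mathbf A^{-1}\preceq2I$. The second says that $\xi=(\mathbf Ax)_i$ satisfies $\mathbb E_q[\xi x_j^\top]=\delta_{ij}I$ for $j\in B_r(i)$. Thus $\xi$ is independent of $x_{B_r(i)\setminus\{i\}}$. Since $r\ge\rho$, its covariance is $\mathbf A_{ii}$. The same is true under $p$, and $x_i=\mathbf A_{ii}^{-1}(\xi-\sum_{j\ne i}\mathbf A_{ij}x_j)$. So (B.3) implies that $q$ is $r$-stationary.

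Fix a matrix $Z=\Pi Z\Pi'$ with $\|Z\|\le1/2$. We construct a solution of (B.3) that tends to $Z$ as $\Lambda\to\infty$. Constants in $O(\cdot)$ may depend on the graph, which is now fixed.

For a patch with projections $T,T'$, let $K_T$ be $(A_{TT})^{-1}$ padded with zeros, and define $K'_{T'}$ likewise. An acyclic set supports no nonzero flow, so $K_T,K'_{T'}=O(\Lambda^{-1})$. Consider
$$D^{T,T'}=(I-K_T)\,Z\,(I-K'_{T'}).$$
Since $AZ=Z=ZA'$, the rows of $AD^{T,T'}$ indexed by $T$ vanish. So do the columns of $D^{T,T'}A'$ indexed by $T'$.

We combine these local solutions using three matrices. In each formula, $T,T'$ refer to the patch containing $(e,f)$.

- For a fixed $e$, take the blue set $\bar F$ associated with its tail. On each component of $\bar F$ the patch of $(e,f)$ is constant, and $f\mapsto(K_TZ)_{ef}$ is the restriction of a blue flow. Let row $e$ of $C$ be the least-norm flow extending this function, which exists by the gluing property. Then $C=C\Pi'$ and $C=O(\Lambda^{-1})$.
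- Define $C'$ column by column from $(ZK'_{T'})_{ef}$ in the same way. Then $C'=\Pi C'$ and $C'=O(\Lambda^{-1})$.
- Let $Y_{ef}=(K_TZK'_{T'})_{ef}$ for pairs within distance $r'$, and $Y_{ef}=0$ otherwise. Then $Y=O(\Lambda^{-2})$.

Put $D=Z-C-C'+Y$. On pairs within distance $r+2\ell$, it equals the local solution of the corresponding patch. If $\operatorname{dist}(e,f)\le r$, all entries of $D$ used in $(AD)_{ef}$ and $(DA')_{ef}$ are such pairs, and they lie in the patch of $(e,f)$. This proves the second condition of (B.3).

Since $A^{1/2}\Pi=\Pi$ and $\|A^{1/2}\|=O(\Lambda^{1/2})$, and similarly for $A'$, we have
$$A^{1/2}DA'^{1/2}=Z+O(\Lambda^{-1/2}).$$
This proves the first condition for large $\Lambda$.

**Step 6: the marginal error.** Let $\Xi_{ef}$ be independent random signs when $e,f$ are located at the same node, and zero otherwise. Then $\|\Xi\|\le4$ and $\|\Xi\|_F^2\le16N$, so $Z=\Pi\Xi\Pi'/8$ is admissible in Step 5.

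Let $a_v\in[0,4]$ be the sum of $\Pi_{ee}$ over the edges located at $v$, and define $a_v'$ likewise. Using $(4-a_v)(4-a_v')\ge0$ and (B.2),
$$\mathbb E\langle\Xi,Z\rangle=\frac18\sum_{v\in\Omega}a_va_v'\ge\frac12\sum_{v\in\Omega}(a_v+a_v'-4)\ge\frac N2.$$
Fix signs with $\langle\Xi,Z\rangle\ge N/2$. By Cauchy–Schwarz, the same-node blocks of $Z$ satisfy $\sum_v\|Z_v\|_F^2\ge N/64$. Hence $\sum_v\|D_v\|_F^2\ge N/100$ for large $\Lambda$.

If $U,U'$ are centered with covariances at most $2I$, then
$$\|\operatorname{Cov}U-\operatorname{Cov}U'\|_F=\|\mathbb E[(U-U')U^\top+U'(U-U')^\top]\|_F\le(8\,\mathbb E|U-U'|^2)^{1/2}.$$
For the marginals at $v$, the square of the left side is $2\|D_v\|_F^2$. Therefore $\sum_vW_2^2(q_v,p_v)\ge N/400$, and we may take $\varepsilon_0=h/400$. ∎

## C Proof of Theorem 3

Here $C$ denotes a constant depending only on $\Delta,\kappa$, and $\mathcal H_i,\mathbb S_i$ refer to the kernel (5).

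The algorithm commutes with translations, so assume $\mathbb E_px=0$. The vector $z_e=\mathbb E_p\psi_e'(\eta_e)$ satisfies $M^\top z=\mathbb E_p\nabla V=0$. Subtracting $z_e\eta_e$ from each $\psi_e$ thus leaves $V$ unchanged, and we may assume $z=0$.

Put $L=M^\top M\succ0$, so that $\nabla^2V\succeq L$. The Brascamp–Lieb variance inequality gives $\mathbb E_p\eta_e^2\le(ML^{-1}M^\top)_{ee}\le1$. Hence $|\psi_e'(0)|\le\kappa$. With
$$\Phi(x)=x\cdot\nabla V(x)=\sum_e\eta_e\psi_e'(\eta_e),$$
we obtain
$$|\psi_e'(u)|\le\kappa(1+|u|),\qquad|\eta|^2\le2(\Phi-d)+Cd.\tag{C.1}$$
Let $P_t$ be the semigroup of the Langevin diffusion $dX=-\nabla V(X)\,dt+\sqrt2\,d\mathsf W$, and let $\bar P_t=t^{-1}\int_0^tP_\tau\,d\tau$.

### C.1 Relaxation of the differences

We use a synchronous coupling, as Funaki & Spohn (1997) did for gradient fields.

**Lemma 1.** *Let $X_0=x$, let $Y_0\sim p$, and drive both diffusions by the same Brownian motion, independent of $Y_0$. Then*
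$$\frac1t\int_0^t\mathbb E|M(X_\tau-Y_\tau)|^2d\tau\le\bar P_t\Phi(x)-d+\frac{2d}{\sqrt t}.$$

*Proof.* We have $\frac d{d\tau}\frac12|X-Y|^2\le-|M(X-Y)|^2$. Integrating, and using that $Y$ is stationary and centered,
$$\int_0^t\mathbb E|M(X_\tau-Y_\tau)|^2d\tau\le\tfrac12\big(|x|^2-\mathbb E|X_t|^2\big)+\mathbb E[X_t\cdot Y_t].$$
By Itô's formula, the first term is $t(\bar P_t\Phi(x)-d)$. Since $X_t$ is independent of $Y_0$, the second term equals
$$\mathbb E\big[(X_t-\mathbb EX_t)\cdot(Y_t-\mathbb E[Y_t\mid Y_0])\big].$$
It thus suffices to prove $\operatorname{tr}\operatorname{Cov}X_t\le2d\sqrt t$ for every deterministic starting point.

The Jacobian $J_\tau=\partial X_\tau/\partial x$ solves $\dot J=-\nabla^2V(X)J$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $L$. Applying Grönwall's inequality to exterior powers gives $\|\wedge^kJ_\tau\|\le e^{-\tau(\lambda_1+\dots+\lambda_k)}$. Weak log-majorization implies weak majorization, so $\|J_\tau\|_F^2\le\operatorname{tr}e^{-2\tau L}$.

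Sum the identity $\operatorname{Var}f(X_t)=2\int_0^tP_{t-\tau}|\nabla P_\tau f|^2d\tau$ over the coordinate functions. This yields
$$\operatorname{tr}\operatorname{Cov}X_t\le2\int_0^t\operatorname{tr}e^{-2\tau L}d\tau\le2t\operatorname{tr}(I+tL)^{-1}.$$
For $f\in\mathbb R^d$, telescoping $f^2$ along a simple path from $i$ to an anchor gives
$$f_i^2\le2|f||Mf|\le t^{-1/2}f^\top(I+tL)f.$$
Hence $((I+tL)^{-1})_{ii}\le t^{-1/2}$, which finishes the proof. ∎

### C.2 Local test functions

The next lemma uses the generator form of Stein's method and finite speed of propagation, as in Cui et al. (2024). We need only a finite time horizon, so no mixing assumption enters.

**Lemma 2.** *Let $t,\Gamma\ge1$ and $\delta\in(0,1)$. Let $F=\sum_jf_j(\eta_{\mathcal E_0(j)})$, where each $f_j\in C^3$ has derivatives of orders one to three bounded by $\Gamma(1+|\eta_{\mathcal E_0(j)}|)$. If $r\ge C(t+\log(\Gamma/\delta))$, there are $g_i\in\mathcal H_i$ such that, at every $x$,*
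$$F-\bar P_tF\le\sum_i\mathcal A_ig_i+C\delta(d+|\eta|^2).$$
*The norms $\|g_i\|_{\mathcal H_i}$ are bounded in terms of $r,t,\Gamma,\delta,\Delta,\kappa$ alone.*

*Proof.* Put $u=-\int_0^t(1-\tau/t)P_\tau F\,d\tau$ and $\phi_i=\partial_iu$. The backward Kolmogorov equation gives
$$F-\bar P_tF=\sum_i\mathcal A_i\phi_i.$$

*Derivative bounds.* The differences satisfy the closed equation $d\eta=-MM^\top\psi'(\eta)\,d\tau+\sqrt2M\,d\mathsf W$. It makes sense for any initial $\eta\in\mathbb R^{\mathcal E}$. We therefore regard $u$ as a function on $\mathbb R^{\mathcal E}$, with $\partial_i=\sum_eM_{ei}\partial_e$.

Measure distances between edges in the line graph. Let $\operatorname{dist}(i,e)$ be the distance from $i$ to the nearest endpoint of $e$. Put $\theta=1/(2\Delta)$, so that all sums of the weights $\theta^{\operatorname{dist}}$ over one index are bounded by $C$. For every fixed $\vartheta\in(0,1)$ and $1\le k\le3$,
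$$|\partial_{e_1}\cdots\partial_{e_k}\eta_{e_0}(\tau)|\le e^{C_\vartheta(1+\tau)}\vartheta^{\operatorname{diam}\{e_0,\dots,e_k\}}.\tag{C.2}$$
For $k=1$, the variational equation has bounded coefficients and couples only adjacent edges. Its solution is bounded by $\sum_{j\ge\operatorname{dist}(e_0,e_1)}(C\tau)^j/j!$, which gives (C.2). For $k=2,3$, Duhamel's formula expresses the derivative through products of lower derivatives meeting at an intermediate edge $f$. Apply the preceding cases with $\vartheta\theta$ in place of $\vartheta$. The powers of $\vartheta$ give the diameter, and the powers of $\theta$ make the sum over $f$ bounded.

Comparing with the solution started at zero, and using (C.1) and Grönwall's inequality, also gives
$$\mathbb E|\eta_e(\tau)|\le e^{C(1+\tau)}\Big(1+\sum_f\theta^{\operatorname{dist}(e,f)}|\eta_f|\Big).$$
Define $N_i(\eta)=\sum_e\theta^{\operatorname{dist}(i,e)}(1+\eta_e^2)^{1/2}\ge1$. Then
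$$|s_i|\le CN_i,\qquad|\partial_iN_i|\le C,\qquad\sum_iN_i^2\le C(d+|\eta|^2).$$
The chain rule and (C.2) with $\vartheta=\theta^4$ give, for $K_0=\Gamma e^{Ct}$,
$$|\phi_i|+|\partial_i\phi_i|\le K_0N_i,\qquad|\partial_e\phi_i|+|\partial_e\partial_i\phi_i|\le K_0\theta^{2\operatorname{dist}(i,e)}N_i.\tag{C.3}$$

*Truncation.* Fix $i$ and drop it from the notation. Let $\eta^\circ$ be $\eta$ with the entries outside $\mathcal E_r(i)$ set to zero, and put $\phi^\circ(\eta)=\phi(\eta^\circ)$. By (C.3),
$$|\phi-\phi^\circ|+|\partial_i(\phi-\phi^\circ)|\le K_0\theta^rN^2.$$
Let $\chi=\chi_0(N(\eta^\circ)/\Theta)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $\lambda,\Theta\ge1$, set
$$g=\chi\phi^\circ+\lambda(1-\chi)s.$$
Then
$$\mathcal A(\phi-g)=\chi\,\mathcal A(\phi-\phi^\circ)+(1-\chi)\big(s\phi-\lambda s^2+\partial_i\phi-\lambda\partial_is\big)-(\partial_i\chi)(\phi^\circ-\lambda s).$$
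Where the first term is nonzero, $|s|\le C\Theta$. Where either of the others is nonzero, $N\ge\Theta$. Also $s\phi-\lambda s^2\le\phi^2/4\lambda$ and $|\partial_i\chi|\le C/\Theta$. Thus
$$\mathcal A(\phi-g)\le CN^2\Big(\Theta K_0\theta^r+\frac{K_0^2}\lambda+\frac{K_0+\lambda}\Theta\Big).$$
Take $\lambda=K_0^2/\delta$ and $\Theta=\lambda/\delta$. Under the assumption on $r$, the right side is at most $C\delta N^2$.

*Membership in the RKHS.* Write $g=\lambda s+h$, where $h=\chi(\phi^\circ-\lambda s)$. The function $h$ has compact support in $\mathbb R^{\mathcal E_r(i)}$, and both $h$ and $\partial_ih$ are bounded and Lipschitz. These bounds, the support and the dimension are controlled by the parameters listed in the lemma.

Convolve $h$ with a Schwartz approximate identity whose Fourier transform has compact support. Choose its scale so that $h$ and $\partial_ih$ change by at most $\delta$ uniformly. The result $\tilde h$ is band-limited with controlled $L^2$ norm, so it has controlled norm in the Gaussian RKHS. Moreover, $|\mathcal A(h-\tilde h)|\le C\delta N$. Take $g_i=\lambda s_i+\tilde h$ and sum over $i$. ∎

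**Lemma 3.** *For $\varepsilon\in(0,1)$ there are $r\le C\varepsilon^{-4}$ and positive $K_1,K_2$, depending only on $\varepsilon,\Delta,\kappa$, such that every $q$ with finite second moments satisfies*
$$\operatorname{Err}(q)\le C\varepsilon+\frac{K_1}d(\mathbb E_q\Phi-d)+\frac{K_2}d\sum_i\mathbb S_i(q).$$

*Proof.* Mollifying optimal Kantorovich potentials gives 1-Lipschitz functions $f_i$ of $\eta_{\mathcal E_0(i)}$ with
$$\mathbb E_pf_i=0,\qquad W_1(q_{[i]},p_{[i]})\le\mathbb E_qf_i+2\varepsilon.$$
Their derivatives of orders one to three are at most $C\varepsilon^{-2}$.

Take $t=\varepsilon^{-4}$. We use Lemma 1, the inequality $y\le\varepsilon+y^2/4\varepsilon$, and the fact that each edge meets at most two nodes. They give
$$\bar P_t\sum_if_i\le2\varepsilon d+\frac{\bar P_t\Phi-d}{2\varepsilon}.$$
So $F=\sum_if_i-\Phi/(2\varepsilon)$ satisfies $\bar P_tF\le2\varepsilon d-d/(2\varepsilon)$. Assign each term of $\Phi$ to one endpoint of its edge, and apply Lemma 2 with $\Gamma=C\varepsilon^{-2}$ and $\delta=\varepsilon$:
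$$\sum_if_i\le\frac{\Phi-d}{2\varepsilon}+\sum_i\mathcal A_ig_i+C\varepsilon(d+|\eta|^2).$$
Bound $|\eta|^2$ by (C.1) and take expectations under $q$. ∎

### C.3 The particle flow

Fix a node $i$ and drop its index. Define
$$c_0=\hat{\mathbb E}s,\qquad c_1=\hat{\mathbb E}[s\zeta]+\sigma^{-1},\qquad c_2=\hat{\mathbb E}\mathcal A\tilde\varphi.$$
The velocity and its dissipation are
$$v=c_0+c_1\zeta+\gamma^{-1}\langle c_2,\tilde\varphi\rangle,\qquad D:=\hat{\mathbb E}\mathcal Av=c_0^2+c_1^2+\gamma^{-1}\|c_2\|^2.$$
Let $\alpha=\hat{\mathbb E}\varphi$ and $\beta=\hat{\mathbb E}[\zeta\varphi]$. Both have norm at most $\sqrt\gamma$, because $\hat{\mathbb E}\|\varphi\|^2=\gamma$. Since $\hat{\mathbb E}\mathcal A\varphi=c_2+c_0\alpha+c_1\beta$,
$$\mathbb S_i(\hat q)\le\sqrt{3\gamma_iD_i}.\tag{C.4}$$

**Moments and existence.** The feature $\tilde\varphi$ is empirically orthogonal to $1$ and $\zeta$. It follows that
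$$\sigma_i\dot\sigma_i=1+\sigma_i\hat{\mathbb E}[s_i\zeta_i],\qquad\frac d{dt}\frac12\hat{\mathbb E}|x|^2=d-\hat{\mathbb E}\Phi.\tag{C.5}$$
By (C.1), the second identity keeps the particles bounded on finite time intervals. The first then keeps each $\sigma_i$ away from zero. The vector field is $C^1$ on $\{\min_i\sigma_i>0\}$, and the initial configuration lies in this set almost surely for $n\ge2$. So the flow exists for all positive times and is a diffeomorphism onto its image.

Write $\operatorname{Av}[\cdot]=(Td)^{-1}\int_0^T\mathbb E[\cdot]\,dt$. For $T\ge H_0$, (C.5) and (C.1) give
$$\operatorname{Av}[\hat{\mathbb E}\Phi-d]\le\frac{H_0}{2T},\qquad\operatorname{Av}\Big[\sum_i\gamma_i\Big]\le C.\tag{C.6}$$

**Divergence.** We follow the joint-entropy method of Banerjee et al. (2025), accounting for the dependence of the kernel on the particles. With total derivatives on the left, write
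$$\sum_a\Big(s(x^a)v(x^a)+\frac{\partial}{\partial x_i^a}\,v(x^a)\Big)=nD+\mathcal R,$$
where $\mathcal R$ collects the derivatives of the coefficients of $v$. We claim that
$$|\mathcal R|\le C(\gamma+D).\tag{C.7}$$

For a scalar or Hilbert-valued statistic $c$ of the particles, define $[c]=(n\sum_a\|\partial c/\partial x_i^a\|^2)^{1/2}$. This seminorm obeys the Leibniz inequality, and $[\sigma]=1$. For a fixed function $g$, direct differentiation gives
$$[\hat{\mathbb E}g]=(\hat{\mathbb E}\|\partial_ig\|^2)^{1/2},\qquad[\hat{\mathbb E}(\zeta g)]\le\sup\|\partial_ig\|+\sigma^{-1}(\hat{\mathbb E}\|g\|^2)^{1/2}.$$
By (4) and (5), the quantities $|\partial_is|$, $\|\partial_i\varphi\|$ and $\|\partial_i^2\varphi\|$ are at most $C$.

Rewrite the velocity as $v=a_0+a_1\zeta+\langle b,\varphi\rangle$, where
$$b=c_2/\gamma,\qquad a_0=c_0-\langle b,\alpha\rangle,\qquad a_1=c_1-\langle b,\beta\rangle.$$
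Put $w=\sqrt\gamma\ge1$ and $U=w+\sigma^{-1}$. The rules above give the following bounds, row by row, up to factors $C$.

| Statistic | Norm | Seminorm |
|---|---|---|
| $\alpha,\ \beta$ | $w$ | $wU$ |
| $c_0,\ c_1$ | $U$ | $U^2$ |
| $\gamma,\ \hat{\mathbb E}\mathcal A\varphi$ | $w^2$ | $w$ |
| $c_2$ | $wU$ | $wU^2$ |
| $b$ | $U/w$ | $U^2/w$ |
| $a_0,\ a_1$ | $U$ | $U^2$ |

Differentiating the mean and standard deviation inside $\zeta$ contributes exactly $-2a_1/\sigma$ to $\mathcal R$. Cauchy–Schwarz then gives
$$|\mathcal R|\le[a_0]+[a_1]+w[b]+2|a_1|/\sigma\le CU^2.$$
Since $\sigma^{-1}\le|c_1|+w$, this proves (C.7).

**Entropy.** Let $\varrho_t$ be the density of the whole configuration $\mathbf x_t$ with respect to $p^{\otimes n}$. By Liouville's formula and (C.7), for $n\ge2C$,
$$\log\varrho_T(\mathbf x_T)\le\log\varrho_0(\mathbf x_0)-\int_0^T\sum_i\Big(\frac n2D_i-C\gamma_i\Big)dt.$$
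The expectation of the left side is a relative entropy, so it is nonnegative. Also $\mathbb E\log\varrho_0(\mathbf x_0)\le ndH_0$. With (C.6), this yields
$$\operatorname{Av}\Big[\sum_iD_i\Big]\le\frac{2H_0}T+\frac Cn.$$

Apply Lemma 3 to $\hat q_t$, and use (C.4), (C.6) and Cauchy–Schwarz:
$$\frac1T\int_0^T\mathbb E\operatorname{Err}(\hat q_t)\,dt\le C\varepsilon+\frac{K_1H_0}{2T}+CK_2\Big(\frac{H_0}T+\frac1n\Big)^{1/2}.$$
Replacing $\varepsilon$ by a small constant multiple of itself and taking $K$ large proves the theorem. ∎
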